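# On the Optimal Network Selection for the Alternating Direction Method of Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the alternating direction method of multipliers (ADMM) is used for averaging on a large $k$-regular network, Ramanujan graphs are the best choice, with convergence factor $\frac12+\frac1{2\sqrt{k-1}}$. We ask whether they remain best when nodes may use fewer than $k$ links, and show that they do not for any $k\ge14$. No network has a factor below $\frac12$. On locally tree-like networks of maximum degree $k$, the best factor that holds uniformly in the network size is $\frac12+\frac{1+o(1)}k$. It is attained by adding eight links at every node on one side of a random regular bipartite graph. We also give explicit step-sizes for biregular graphs, and show that short cycles cannot improve the order $1/k$ when all degrees are at least $2\sqrt k$.

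## 1. INTRODUCTION

ADMM is a standard tool for computing averages over a network. Its speed depends on a step-size and on the communication graph. Ghadimi et al. (2012) found the optimal step-size for $k$-regular graphs, and evaluated it for large networks whose second adjacency eigenvalue is close to the Ramanujan value $2\sqrt{k-1}$. For irregular graphs they inserted the average degree into the same formula.

Closed-form results for irregular graphs have relied on weights or formulations that reduce the iteration to a random walk matrix (Erseghe et al. 2011, Teixeira et al. 2013, França & Bento 2017). General rate bounds are stated through extreme degrees and Laplacian eigenvalues (Shi et al. 2014, Makhdoumi & Ozdaglar 2017). These results favour a large spectral gap. Ramanujan graphs have accordingly been recommended for linear consensus (Kar et al. 2008) and for ADMM (Chow et al. 2016). However, Shi et al. (2014) observed numerically that imbalance in a bipartite network can speed up convergence.

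The aim of this paper is to find out whether unequal degrees can beat every large regular network with the same degree bound, and by how much. The gain turns out to be quadratic. To come within $\epsilon$ of the factor $\frac12$, a large regular network needs degree about $1/(4\epsilon^2)$, whereas degree about $1/\epsilon$ suffices for an irregular one. The eigenvalues of the iteration have the form $(1+\zeta)/2$, and in both cases the relevant $\zeta$ have size of order $k^{-1/2}$. A small difference in degrees moves them to the imaginary axis, where they affect $|1+\zeta|$ only to second order.

The paper is organized as follows. Section 2 reviews the iteration and proves three general facts about it. Section 3 treats biregular graphs. Section 4 contains the main result, the sharp factor for locally tree-like graphs, and Section 5 gives a lower bound that allows short cycles. Numerical values and conclusions follow in Sections 6 and 7.

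## 2. THE ADMM METHOD FOR CONSENSUS

Let $\mathcal G(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge2$ nodes, adjacency matrix $A$, degrees $d_i\le k$ and $D=\operatorname{diag}(d_i)$. We take $k\ge 3$. Consider

$$\text{minimize }\ \frac12\sum_{i}(x_i-y_i)^2\qquad\text{subject to }\ x_i=z_{\{i,j\}},\ \ x_j=z_{\{i,j\}}\quad\forall\{i,j\}\in\mathcal E .$$

For a step-size $\rho>0$, put $\gamma=1/\rho$, $E=D+\gamma I$ and $C=D-\gamma I$, with diagonal entries $e_i$ and $c_i$. Ghadimi et al. (2012, eq. (15)) show that the ADMM iterates satisfy

$$\begin{bmatrix}x^{t+1}\\x^t\end{bmatrix}=M\begin{bmatrix}x^{t}\\x^{t-1}\end{bmatrix},\qquad M=\begin{bmatrix}I+E^{-1}A&-\frac12E^{-1}(D+A)\\I&0\end{bmatrix}.$$

Write $\lambda=(1+\zeta)/2$ and

$$H(\zeta)=\zeta^2E-2\zeta A+C .$$

By elimination, $(\lambda I-M)(u;v)=(b;b')$ is equivalent to

$$u=\lambda v-b',\qquad H(\zeta)v=4E\big(b+((\lambda-1)I-E^{-1}A)b'\big).\tag{1}$$

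The eigenvalues of $M$ thus correspond to the $2n$ zeros of $\det H$, which we call the *roots*. Since $H(1)=2(D-A)$ and $\mathbf 1^\top H'(1)\mathbf 1=2\gamma n$, the root $\zeta=1$ is simple. Let $R$ be the maximum of $|1+\zeta|$ over the other roots. The *convergence factor* is $\phi(\mathcal G,\rho)=R/2$, and $\phi^\star(\mathcal G)=\inf_\rho\phi(\mathcal G,\rho)$.

For a $k$-regular graph with second eigenvalue $l>0$, Ghadimi et al. (2012, Theorem 5) obtain

$$\rho^\star=\frac1{\sqrt{k^2-l^2}},\qquad\phi^\star=\frac12+\frac{l}{2\big(k+\sqrt{k^2-l^2}\big)}.\tag{2}$$

The Alon–Boppana bound (Nilli 1991) states that $l\ge2\sqrt{k-1}-o(1)$ as $n\to\infty$, and Ramanujan graphs attain it. The best limiting factor of regular graphs with degree at most $k$ is therefore

$$\phi_{\rm Ram}(k)=\frac12+\frac1{2\sqrt{k-1}} .$$

**Proposition 1.** For every graph and every $\rho>0$, $\phi(\mathcal G,\rho)\ge\frac12$.

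**Proof.** If $C$ is singular, then $0$ is a root. Otherwise the logarithmic derivative of $\det H$ at $0$ is $-2\operatorname{tr}(C^{-1}A)=0$. The reciprocals of the $2n-1\ge3$ roots other than $1$ then sum to $-1$. As $|1+\zeta|<1$ implies $\operatorname{Re}(1/\zeta)<-\frac12$, one of these roots has $|1+\zeta|\ge1$. ■

**Lemma 2.** With sums over all $2n$ roots,

$$2n\Big(\prod_i\frac{|c_i|}{e_i}\Big)^{1/n}\le\sum|\zeta|^2\le2n(R^2-1)+3,\tag{3}$$

$$-\sum\zeta^2=\sum_i\frac{2c_i}{e_i}-\sum_{\{i,j\}\in\mathcal E}\frac8{e_ie_j}.\tag{4}$$

**Proof.** The roots are the eigenvalues of $\begin{bmatrix}2E^{-1}A&-E^{-1}C\\I&0\end{bmatrix}$. The trace of its square gives (4). Its determinant and the arithmetic-geometric mean inequality give the left side of (3). Its trace is zero, so

$$2n+\sum|\zeta|^2=\sum|1+\zeta|^2\le4+(2n-1)R^2 .$$

Since $R\ge1$, the right side of (3) follows. ■

**Lemma 3.** Let $R-1<r<1$ and $\ell\ge0$. For all but at most $k^{2\ell+2}$ nodes $o$, the principal submatrix of $H(r)$ on the ball of radius $\ell$ about $o$ is positive definite.

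**Proof.** The second smallest eigenvalue of $H(s)$ is positive at $s=1$. There is no root in $[r,1)$, so it is also positive at $s=r$. Two exceptional nodes at distance at least $2\ell+2$ would give a two-dimensional space on which the form $H(r)$ is nonpositive. Hence all exceptional nodes lie in one ball of radius $2\ell+1$. ■

## 3. STEP-SIZE SELECTION ON BIREGULAR GRAPHS

Let $\mathcal G$ be bipartite, with degree $p$ on one side and $q$ on the other, where $2\le p\le q$. Its biadjacency matrix has largest singular value $\sqrt{pq}$. Let $l<\sqrt{pq}$ be the second largest, and define

$$\gamma^\star=\begin{cases}2l\sqrt{\dfrac{pq-l^2}{4l^2+(q-p)^2}}&\text{if }2l^2>p(q-p),\\[2mm] p&\text{otherwise,}\end{cases}$$

$$\omega=\left(\frac{(p-\gamma^\star)(q-\gamma^\star)}{(p+\gamma^\star)(q+\gamma^\star)}\right)^{1/4},\qquad\nu=\sqrt{\frac{2q}{q+\gamma^\star}} .$$

**Theorem 4.** We have

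$$\frac{1+\omega}2\le\phi^\star(\mathcal G)\le\phi(\mathcal G,1/\gamma^\star)\le\frac{\max\{1+\omega,\nu\}}2.\tag{5}$$

In particular, $1/\gamma^\star$ is an optimal step-size whenever $1+\omega\ge\nu$.

**Proof.** Let $h_d=(d+\gamma)\zeta^2+d-\gamma$. The singular value decomposition splits $H$ into scalar blocks $h_p$ and blocks

$$H_\sigma(\zeta)=\begin{bmatrix}h_p&-2\sigma\zeta\\-2\sigma\zeta&h_q\end{bmatrix},$$

one for each singular value $\sigma$. For $\gamma\le p$, put $P=(p+\gamma)(q+\gamma)$ and define $0\le\alpha\le\beta$ by

$$\beta+\alpha=\sqrt{(p+\gamma)(q-\gamma)},\qquad\beta-\alpha=\sqrt{(p-\gamma)(q+\gamma)} .$$

Then $\det H_\sigma=P\zeta^4+(2\alpha^2+2\beta^2-4\sigma^2)\zeta^2+(\beta^2-\alpha^2)^2/P$, whose four zeros are

$$\zeta=\frac{\pm\sqrt{\sigma^2-\alpha^2}\pm\sqrt{\sigma^2-\beta^2}}{\sqrt P}.\tag{6}$$

Moreover,

$$\alpha^2+\beta^2=pq-\gamma^2,\qquad\beta^2-\alpha^2=\sqrt{(p^2-\gamma^2)(q^2-\gamma^2)},\qquad2\alpha\beta=\gamma(q-p).$$

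As $\gamma$ grows from $0$ to $p$, $\beta^2$ therefore decreases from $pq$ to $p(q-p)/2$, and $\alpha$ does not decrease. The first and third identities show that $\gamma^\star$ is the largest $\gamma\le p$ with $\beta\ge l$.

For the upper bound, take $\gamma=\gamma^\star$. If $\alpha\le\sigma\le l$, then (6) gives $|\zeta|=\omega$. If $\sigma<\alpha$, the roots are imaginary and

$$|\zeta|^2\le\frac{(\alpha+\beta)^2}P=\frac{q-\gamma}{q+\gamma},$$

so $|1+\zeta|\le\nu$. The zeros of $h_p$ are imaginary and satisfy the same bound. Finally, $\sigma=\sqrt{pq}$ gives the roots $\pm1$ and $\pm\omega^2$.

For the lower bound, Proposition 1 lets us assume $\omega>0$. At $\gamma^\star$ we then have $\beta=l$, and $H_l(\omega)$ is singular. For $\gamma\le\gamma^\star$, the block $H_l$ has a root with real part $\sqrt{(l^2-\alpha^2)/P}\ge\omega$. For $\gamma>\gamma^\star$, the matrix $H_l(\omega)$ equals its value at $\gamma^\star$ minus $(\gamma-\gamma^\star)(1-\omega^2)I$, so it has a negative eigenvalue. Since $H_l(1)$ is positive definite, there is a root in $(\omega,1)$. ■

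For $p=q$ this recovers (2). For $p<q$ it can give a smaller factor.

**Corollary 5.** For every $k\ge14$ there are $\phi_k<\phi_{\rm Ram}(k)$ and arbitrarily large graphs of maximum degree at most $k$ with $\phi^\star\le\phi_k$. For $k\ge37$ one may take

$$\phi_k=\sqrt{\frac k{4k-18}}=\frac12+\frac9{8k}+O(k^{-2}).$$

**Proof.** For all $p,q\ge3$, Marcus et al. (2015) provide arbitrarily large $(p,q)$-biregular graphs with $l\le\sqrt{p-1}+\sqrt{q-1}$. The right side of (5) is nondecreasing in $l$, so we may evaluate it at this value.

Since $2l^2\le4(p+q-2)$, we have $\gamma^\star=p$ and $\omega=0$ when $q=p+9$ and $p\ge28$. Taking $q=k$ gives the formula. The same holds when $q=p+12$ and $p\ge10$. Thus, for $k\ge22$, we obtain

$$\nu^2=1+\frac6{k-6}<1+\frac2{\sqrt{k-1}}<4\phi_{\rm Ram}(k)^2 .$$

The first three rows of Table 1 cover $14\le k\le21$, because $\phi_{\rm Ram}(16)>0.629$ and $\phi_{\rm Ram}(21)>0.611$. ■

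**Remark 6.** Weights that equalize the degrees lose this gain. For symmetric nonnegative edge weights with unit row sums, Teixeira et al. (2013, Corollary 1) obtain the factor in (2), with $l/k$ replaced by the second eigenvalue of the weight matrix. The star at any node has an eigenvalue of at least $k^{-1/2}$. Two distant stars therefore force a factor of at least $\frac12+\frac1{4\sqrt k}$.

## 4. OPTIMAL CONVERGENCE FACTOR ON LOCALLY TREE-LIKE GRAPHS

A sequence $\mathcal G_m$ with $n\to\infty$ is *locally tree-like* if, for every $\ell$, the fraction of nodes whose ball of radius $\ell$ induces a tree tends to one. Graphs of growing girth and typical random regular graphs are examples.

Given step-sizes $\rho_m$, let $\Pi_m$ be the spectral projection of $M_m$ for the eigenvalue $1$. The *uniform factor* of the sequence is the infimum of all $\phi>0$ such that

$$\sup_{m,\ t\ge0}\ \phi^{-t}\|M_m^t-\Pi_m\|<\infty .$$

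The constant in the error bound must thus be independent of the network size. The uniform factor is at least $\sup_m\phi(\mathcal G_m,\rho_m)$. Let $\Phi(k)$ be its infimum over all locally tree-like sequences with degrees at most $k$ and all step-sizes. We state the main result first and then prove three lemmas that lead to it.

**Theorem 7.** As $k\to\infty$,

$$\Phi(k)=\frac12+\frac{1+o(1)}k .$$

This asymptotic value is attained with $\rho=1/(k-8)$ on graphs whose degrees are $k-8$ and $k$.

For the construction, let $p=k-8$, and let $S_1,\dots,S_{p+4}$ be independent uniform $N\times N$ permutation matrices. On two sets $Z$ and $Y$ of $N$ nodes each, put

$$A=\begin{bmatrix}0&B\\B^*&F\end{bmatrix},\qquad B=\sum_{j\le p}S_j,\qquad F=\sum_{j>p}(S_j+S_j^*).\tag{7}$$

With $\gamma=p$, the $Z$-block of $H(\zeta)$ is $2p\zeta^2I$. For $\zeta\ne0$ its Schur complement is

$$W(\zeta)=e\zeta^2I-2\zeta F+K,\qquad e=2p+8,\qquad K=8I-\frac2pB^*B .$$

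Let $A_\infty$, $F_\infty$, $K_\infty$ and $W_\infty$ be obtained by replacing the $S_j$ with the generators of a free group in its regular representation. We use three known facts.

(a) For every polynomial in the $S_j$ and $S_j^*$, the norm of its restriction to $\mathbf 1^\perp$ converges in probability, as $N\to\infty$, to the norm of the corresponding free group operator (Bordenave & Collins 2019, Theorem 3).

(b) The spectral measure of the $p$-regular tree has density $p\sqrt{4(p-1)-x^2}\big/\big(2\pi(p^2-x^2)\big)$ on $|x|\le2\sqrt{p-1}$ (Kesten 1959, McKay 1981).

(c) The graph (7) is simple with probability bounded away from zero as $N\to\infty$; see Erdős & Kaplansky (1946) for $B$ and Greenhill et al. (2002) for $F$. The expected number of cycles of each fixed length is bounded (Bordenave & Collins 2019, Section 2).

**Lemma 8.** For large $p$ there are numbers $\epsilon_p>0$, tending to zero, such that $\inf_{\|v\|=1}\|W_\infty(\zeta)v\|>0$ whenever $|1+\zeta|^2>1+(8+\epsilon_p)/e$.

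**Proof.** We have $\|F_\infty\|\le8$ and, by (b), $0\preceq K_\infty\preceq8I$. Suppose that $W_\infty(\zeta)v_j\to0$ for unit vectors $v_j$. Along a subsequence, $\langle v_j,F_\infty v_j\rangle\to f$ and $\langle v_j,K_\infty v_j\rangle\to\kappa$, where

$$e\zeta^2-2f\zeta+\kappa=0,\qquad|f|\le8,\qquad0\le\kappa\le8.\tag{8}$$

Hence $|\zeta|=O(p^{-1/2})$, and $\limsup\|(K_\infty+e\zeta^2I)v_j\|\le16|\zeta|=O(p^{-1/2})$.

Let $Q$ be the spectral projection of $K_\infty$ for $\{x\in\mathbb R:|x+e\zeta^2|\le p^{-1/4}\}$. Then $\limsup\|v_j-Qv_j\|=O(p^{-1/4})$. This set is an interval of length at most $2p^{-1/4}$, so by (b) the common diagonal entry $\tau$ of $Q$ is $O(p^{-1/8})$.

By freeness, the graph of $A_\infty$ is a forest. Deleting the $F$-edges splits it into $p$-regular trees, which we call cells. The operators $K_\infty$ and $Q$ act on each cell separately. If $w=Qw$ and $w_c$ is its restriction to the cell containing $y\in Y$, then

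$$|w(y)|^2=|\langle w_c,Q\delta_y\rangle|^2\le\tau\|w_c\|^2 .$$

Root each tree of the forest. A node is the parent end of at most eight $F$-edges, and a cell contains the child end of at most one. Applying the Cauchy–Schwarz inequality to the sum over $F$-edges gives

$$|\langle w,F_\infty w\rangle|\le2\sqrt{8\tau}\,\|w\|^2 .$$

Taking $w=Qv_j$, we find $f=O(p^{-1/16})$.

If $\zeta$ is not real, (8) gives $|1+\zeta|^2=1+(\kappa+2f)/e$. If $\zeta$ is real, it gives $|\zeta|\le2|f|/e$. In both cases $|1+\zeta|^2\le1+(8+O(p^{-1/16}))/e$. ■

The next two lemmas serve the lower bound. The first shows that a fast network must branch.

**Lemma 9.** Let $k$ be large, $n\ge k$, $R\le1+4/k$ and $r=k^{-1/4}$. Suppose that $d_i\ge2$ and that $H(r)$ is positive definite on the ball of radius one about $i$. Then the number $b_i$ of neighbours of $i$ that are not leaves satisfies

$$\frac{4(b_i-1)}{e_i^2}\ge\Gamma^2,$$

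where $\Gamma$ depends only on $k$ and $\Gamma^2=(1-O(k^{-1/2}))/k$.

**Proof.** If $\gamma<1$, then (3) gives $(1-\gamma)/(1+\gamma)=O(1/k)$. Thus $\gamma\ge1-O(1/k)$ in every case. At a leaf adjacent to $i$, the diagonal entry of $H(r)$ is positive and equals

$$2r^2+(1-\gamma)(1-r^2)\le2r^2\big(1+O(k^{-1/2})\big).$$

Taking the Schur complement of the $d_i-b_i$ adjacent leaves gives

$$2d_i-(1-r^2)e_i=H_{ii}(r)>2(d_i-b_i)\big(1-O(k^{-1/2})\big).$$

Hence $2b_i\ge(1-O(k^{-1/2}))e_i$. Since $e_i\ge3-O(1/k)$, we have $b_i\ge2$. The claim follows from $(b_i-1)/b_i^2\ge(k-1)/k^2$. ■

The second is an estimate of Bernstein–Walsh type.

**Lemma 10.** Let $R_0>1$, and let $g$ be analytic with $|g|\le L$ on $|1+\zeta|>R_0$. Suppose that near infinity $g$ is even or odd, and $g(\zeta)=c\zeta^{-\ell}+O(\zeta^{-\ell-1})$. Then

$$|c|\le L\left(\frac{R_0-1+\sqrt{R_0^2-1}}2\right)^{\ell}.$$

**Proof.** The exteriors of the two discs $|1\pm\zeta|\le R_0$ have a connected intersection. By parity, $g$ extends with the same bound to the complement of the lens in which the discs overlap.

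Put $a=R_0-1$ and $b^2=R_0^2-1=2a+a^2$. A point $x+\mathrm iy$ of the lens has $|x|\le a$, so

$$b^2x^2/a^2\le2|x|+x^2\le b^2-y^2 .$$

The lens therefore lies in the ellipse with semi-axes $a$ and $b$. The map $\zeta(\xi)=\frac{b+a}2\xi-\frac{b-a}{2\xi}$ sends $|\xi|>1$ onto the exterior of this ellipse. Apply the maximum principle to $\xi^\ell g(\zeta(\xi))$ and let $\xi\to\infty$. ■

**Proof of Theorem 7.** *Upper bound.* Let $R_0^2=1+(8+2\epsilon_p)/e$. Apply (a) to $cI-W^*W$ with $c$ large. For each $\zeta$, the least singular value of $W(\zeta)$ on $\mathbf 1^\perp$ then converges in probability to the infimum in Lemma 8.

On $|\zeta|\le2$ these singular values are Lipschitz in $\zeta$, uniformly in $N$. On $|\zeta|\ge2$ the term $e\zeta^2I$ dominates. With probability tending to one, they are therefore bounded below on $|1+\zeta|\ge R_0$ by a positive constant independent of $N$.

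Split the state space orthogonally into vectors that sum to zero on each of $Z$ and $Y$, and vectors that are constant on each. Both parts are invariant under $M$. On the first, (1) shows that the resolvent exists for $|\lambda|\ge R_0/2$ and is uniformly bounded on $|\lambda|=R_0/2$. Cauchy's formula gives $\|M^t\|\le L(R_0/2)^t$ there, with $L$ independent of $N$. On the second, $M$ is a fixed $4\times4$ matrix with roots $0$, $0$, $1$ and $(8-2p)/e\in(-1,0)$.

In particular, $H(1)$ has a one-dimensional kernel, so the graph is connected. By (c) we can choose realizations that are also simple and locally tree-like. Their uniform factor is at most $R_0/2=\frac12+(1+o(1))/k$.

*Lower bound.* It suffices to consider a sequence with uniform factor below $R_0/2$, where $1<R_0\le1+4/k$. The expansion

$$(\lambda I-M_m)^{-1}=\frac{\Pi_m}{\lambda-1}+\sum_{t\ge0}\lambda^{-t-1}(M_m^t-\Pi_m)$$

shows that $(\lambda-1)(\lambda I-M_m)^{-1}$ is analytic for $|\lambda|\ge R_0/2$ and uniformly bounded on $|\lambda|=R_0/2$. By (1), the lower left block of the resolvent is $4H_m^{-1}E$, and $\|E^{-1}\|\le1$. The function

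$$G_m(\zeta)=(\zeta^2-1)H_m(\zeta)^{-1}$$

is also analytic at infinity. By the maximum principle, $\|G_m\|\le L$ on $|1+\zeta|\ge R_0$, with $L$ independent of $m$.

By Lemma 3, we can choose non-leaf nodes $o_m$ and radii $\ell_m\to\infty$ whose balls induce trees on which $H_m(k^{-1/4})$ is positive definite. Near infinity,

$$H_m^{-1}=\sum_{j\ge0}(2\zeta\Lambda A)^j\Lambda,\qquad\Lambda=(\zeta^2E+C)^{-1}.$$

A walk of length $j$ thus contributes to $G_m$ a term that is $O(\zeta^{-j})$ and has the parity of $j$.

Fix $\ell$ and take $m$ with $\ell_m>\ell$. For $v$ at distance $\ell$ from $o_m$,

$$(G_m)_{v,o_m}=a_v\zeta^{-\ell}+O(\zeta^{-\ell-1}),\qquad a_v=\frac12\prod_u\frac2{e_u},$$

where $u$ runs over the $\ell+1$ nodes of the path from $o_m$ to $v$. Sum $a_v^2$ over the paths that avoid leaves. By Lemma 9, each of the first $\ell$ nodes, together with its choices of successor, contributes a factor of at least $\Gamma^2$. The last node has $4/e_v^2\ge\Gamma^2/k$. Hence $\|a\|\ge\Gamma^{\ell+1}/(2\sqrt k)$.

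The functions $g_m=\|a\|^{-1}\sum_va_v(G_m)_{v,o_m}$ are bounded by $L$ and have leading coefficient $\|a\|$. Every walk of length at most $\ell_m$ from $o_m$ to such a $v$ has the parity of $\ell$. By Montel's theorem, a subsequence therefore converges to a function that is even or odd near infinity. Lemma 10 gives

$$\frac{\Gamma^{\ell+1}}{2\sqrt k}\le L\left(\frac{R_0-1+\sqrt{R_0^2-1}}2\right)^\ell .$$

Letting $\ell\to\infty$ yields $\sqrt{R_0^2-1}\ge2\Gamma-4/k=(2-o(1))/\sqrt k$. Thus $R_0/2\ge\frac12+(1-o(1))/k$. ■

## 5. GRAPHS WITH SHORT CYCLES

Under a condition on the minimum degree, the order $1/k$ remains optimal with no assumption on cycles and no uniformity requirement.

**Theorem 11.** Let $\mathcal G_m$ be graphs with $n\to\infty$ and all degrees in $[2\sqrt k,k]$. Then

$$\liminf_m\phi^\star(\mathcal G_m)\ge\frac12+\frac{1-o(1)}{8k},$$

where $o(1)$ depends only on $k$ and vanishes as $k\to\infty$.

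Together with Corollary 5, this shows that the best limiting factor in this class is $\frac12+\Theta(1/k)$. We need an averaged Alon–Boppana inequality. Its test vectors come from non-backtracking walks, in the manner of Hoory (2005) and Mohar (2010).

**Lemma 12.** Suppose that all $d_i\ge2$, $\gamma\le k+1$ and $R-1<r<1$. For $w_i\in\{0,1\}$, put

$$T_{ij}=w_iH_{ii}(r)+w_jH_{jj}(r)-4rw_iw_j\big(\sqrt{d_i-1}+\sqrt{d_j-1}\big).$$

Then $\sum_{\{i,j\}\in\mathcal E}T_{ij}\ge-o(n)$ as $n\to\infty$, uniformly for fixed $k$.

**Proof.** Start a non-backtracking random walk from a directed edge $a=(v_0,v_1)$, and define

$$f_a(i)=w_i\Big(\sum_{t=1}^\ell\Pr\nolimits_a[v_t=i]\Big)^{1/2}.$$

Fix an edge $\{i,j\}$. Pair a trajectory ending at $i$ with one ending at $j$ when one is a one-step extension of the other. No trajectory occurs in two pairs, because the walk does not backtrack. The Cauchy–Schwarz inequality gives

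$$f_a(i)f_a(j)\ge w_iw_j\sum_{t=1}^{\ell-1}\Big(\sqrt{d_i-1}\,\Pr\nolimits_a[v_t=i,v_{t+1}=j]+\sqrt{d_j-1}\,\Pr\nolimits_a[v_t=j,v_{t+1}=i]\Big).$$

The uniform distribution on directed edges is stationary, so $\sum_a\Pr_a[v_t=i,v_{t+1}=j]=1$. Consequently,

$$\sum_af_a^\top H(r)f_a\le\ell\sum_{\mathcal E}T_{ij}+O_k(n).$$

By Lemma 3, the left side is at least $-O_{k,\ell}(1)$. Divide by $\ell n$, let $n\to\infty$, and then let $\ell\to\infty$. ■

**Proof of Theorem 11.** Let $k$ be large, let $n$ be large in terms of $k$, and consider a step-size with $R\le1+1/k$. Put

$$u_i=\frac{2c_i}{d_ie_i}-\frac4{e_i^2}.$$

By (3), (4) and $8/(e_ie_j)\le4/e_i^2+4/e_j^2$,

$$2n(R^2-1)+3\ge\sum_{\mathcal E}(u_i+u_j).$$

It suffices to show that the right side is at least $(1-o(1))n/k$.

If $\gamma\le2\sqrt k-3$, then all $c_i\ge3$. Hence $d_iu_i\ge2/e_i\ge1/k$, as required.

Suppose now that $\gamma>2\sqrt k-3$, so that $k\le\gamma^2/3$. Lemma 3 with $\ell=0$ and $r=2/k$ shows that $c_i\ge-1$ for all but $k^2$ nodes. In particular $\gamma\le k+1$. Edges meeting the exceptional nodes contribute $O_k(1)$ to the sums below and can be ignored.

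Apply Lemma 12 with $r=\gamma^{-1/2}$, taking $w_i=1$ exactly when $c_i\le8$. For such nodes,

$$\gamma^2u_i=c_i-1+O(1/\gamma),\qquad H_{ii}(r)=c_i+2+O(1/\gamma),\qquad r\sqrt{d_i-1}=1+O(1/\gamma).$$

For the others, $8<c_i\le\gamma^2/3$ and

$$\gamma^2u_i\ge\frac{2\gamma^2(c_i-2)}{(\gamma+c_i)(2\gamma+c_i)}\ge5 .$$

The last inequality holds because the fraction is quasi-concave in $c_i$ and tends to $6$ at both endpoints as $\gamma\to\infty$.

Up to $O(1/\gamma)$, the quantity $\gamma^2(u_i+u_j)-T_{ij}$ is therefore at least $-3-3+8$, $-3+5$ or $5+5$, according as $w_i+w_j$ is $2$, $1$ or $0$. In every case it is at least $2-O(1/\gamma)$. There are at least $n(\gamma-1)/2-O_k(1)$ edges, so

$$\sum_{\mathcal E}(u_i+u_j)\ge\big(1-O(1/\gamma)\big)\frac n\gamma-o(n).$$

Since $2\sqrt k-3<\gamma\le k+1$, the claim follows. ■

## 6. NUMERICAL EXAMPLES

Table 1 evaluates (5) at $l=\sqrt{p-1}+\sqrt{q-1}$, with the bound rounded upwards. The last column is the least degree at which $\phi_{\rm Ram}$ reaches the unrounded bound.

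| $k$ | $(p,q)$ | $\gamma^\star=1/\rho$ | upper bound (5) | $\phi_{\rm Ram}(k)$ | regular degree needed |
|---|---|---|---|---|---|
| 14 | (7, 14) | 6.7805 | 0.6364 | 0.6387 | 15 |
| 15 | (7, 15) | 6.8583 | 0.6243 | 0.6336 | 18 |
| 17 | (7, 17) | 6.9532 | 0.5969 | 0.6250 | 28 |
| 50 | (41, 50) | 41 | 0.5242 | 0.5714 | 430 |
| 100 | (91, 100) | 91 | 0.5117 | 0.5503 | 1845 |

*Table 1. Biregular networks compared with the best large regular networks.*

The irregular networks also use fewer links. The $(7,17)$-biregular networks have average degree below $10$, yet their factor is smaller than that of every sufficiently large $27$-regular network.

## 7. CONCLUSIONS AND FUTURE WORK

We have shown that regular Ramanujan graphs are not the fastest large bounded-degree networks for ADMM averaging. Unequal degrees reduce the excess of the convergence factor over $\frac12$ from order $k^{-1/2}$ to order $k^{-1}$, with the standard iteration and a single step-size. For the uniform factor on locally tree-like networks we determined the leading constant.

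The lower bounds do not cover networks that have both many short cycles and degrees below $2\sqrt k$. It also remains open whether short cycles can improve the constant in Theorem 7, and whether irregularity helps for $k\le13$. Our results concern the iteration without over-relaxation, and the relaxed method needs a separate analysis.

## REFERENCES

Bordenave, C. & Collins, B. (2019), 'Eigenvalues of random lifts and polynomials of random permutation matrices', *Ann. of Math.* **190**, 811–875.

Chow, Y.-T., Shi, W., Wu, T. & Yin, W. (2016), 'Expander graph and communication-efficient decentralized optimization', arXiv:1612.00903.

Erdős, P. & Kaplansky, I. (1946), 'The asymptotic number of Latin rectangles', *Amer. J. Math.* **68**, 230–236.

Erseghe, T., Zennaro, D., Dall'Anese, E. & Vangelista, L. (2011), 'Fast consensus by the alternating direction multipliers method', *IEEE Trans. Signal Process.* **59**, 5523–5537.

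França, G. & Bento, J. (2017), 'How is distributed ADMM affected by network topology?', arXiv:1710.00889.

Ghadimi, E., Teixeira, A., Shames, I. & Johansson, M. (2012), On the optimal step-size selection for the alternating direction method of multipliers, *in* 'IFAC Workshop on Distributed Estimation and Control in Networked Systems'.

Greenhill, C., Janson, S., Kim, J. H. & Wormald, N. C. (2002), 'Permutation pseudographs and contiguity', *Combin. Probab. Comput.* **11**, 273–298.

Hoory, S. (2005), 'A lower bound on the spectral radius of the universal cover of a graph', *J. Combin. Theory Ser. B* **93**, 33–43.

Kar, S., Aldosari, S. & Moura, J. M. F. (2008), 'Topology for distributed inference on graphs', *IEEE Trans. Signal Process.* **56**, 2609–2613.

Kesten, H. (1959), 'Symmetric random walks on groups', *Trans. Amer. Math. Soc.* **92**, 336–354.

Makhdoumi, A. & Ozdaglar, A. (2017), 'Convergence rate of distributed ADMM over networks', *IEEE Trans. Automat. Control* **62**, 5082–5095.

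Marcus, A. W., Spielman, D. A. & Srivastava, N. (2015), 'Interlacing families I: Bipartite Ramanujan graphs of all degrees', *Ann. of Math.* **182**, 307–325.

McKay, B. D. (1981), 'The expected eigenvalue distribution of a large regular graph', *Linear Algebra Appl.* **40**, 203–216.

Mohar, B. (2010), 'A strengthening and a multipartite generalization of the Alon–Boppana–Serre theorem', *Proc. Amer. Math. Soc.* **138**, 3899–3909.

Nilli, A. (1991), 'On the second eigenvalue of a graph', *Discrete Math.* **91**, 207–210.

Shi, W., Ling, Q., Yuan, K., Wu, G. & Yin, W. (2014), 'On the linear convergence of the ADMM in decentralized consensus optimization', *IEEE Trans. Signal Process.* **62**, 1750–1761.

Teixeira, A., Ghadimi, E., Shames, I., Sandberg, H. & Johansson, M. (2013), 'Optimal scaling of the ADMM algorithm for distributed quadratic programming', arXiv:1303.6680.
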